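# Ergodicity, Fractional Bias and Large Deviations of Constrained Emphatic Temporal-difference Learning with Constant Stepsize

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the long-run behavior of the constrained emphatic temporal-difference algorithm, ETD($\lambda$), run on off-policy data with a small fixed stepsize $\alpha$. Yu proved that its invariant measures concentrate at the desired solution $\theta^*$ as $\alpha\to0$. She obtained uniqueness of the invariant measure only after injecting noise, and left rates and large deviations open. We first show that no noise is needed: under her conditions, trajectories driven by the same data merge exponentially fast. Our main theorem then gives the leading term in the expansion of the invariant measure. This term has order $\alpha^{\kappa-1}$, where $\kappa>1$ is the tail index of the traces. Its coefficient is the mean effect of running the projected recursion through a burst of large traces. The expansion gives the large deviations of the iterates for every finite $\kappa$. For $\kappa<2$, where the traces have infinite variance, it also gives the mean squared error and the bias of the averaged iterates. The bias is then a fractional power of the stepsize, and we find the extrapolation that cancels its leading term. We also determine how long the iterates remain near $\theta^*$, and prove that clipping reduces the mean squared error by a power of $\alpha$.

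## 1 Introduction

In off-policy learning, a target policy is evaluated from transitions generated by a different, behavior policy. With linear function approximation, TD($\lambda$) can diverge on such data. The ETD($\lambda$) algorithm of Sutton, Mahmood and White [18] reweights the updates so that their mean is stable. The weights are carried by traces built from products of importance ratios, and these traces often have infinite variance [10].

Almost sure convergence is known for stepsizes of order $1/t$ [20, 15]. Finite-sample bounds are known for algorithms that restart or truncate the traces [9, 22]. For constant stepsize, the usual choice in practice, the basic reference is Yu [21]. She projects the iterates onto a ball and proves that all invariant measures of the resulting Markov chain concentrate near $\theta^*$ as $\alpha\to0$. To obtain uniqueness, and pathwise statements from every initial condition, she adds noise to the iterates and asks how much noise is appropriate [21, Remarks 3.2, 4.1]. Her error bounds involve the mass that an invariant measure puts near $\theta^*$, for which no rate is given. Rates and large deviations are listed as open in [21, Sec. 5.3].

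Subsequent work on constant stepsizes does not cover this algorithm. For smooth recursions the stationary bias has order $\alpha$ [4, 11, 12, 1], and for nonsmooth ones it can have order $\sqrt\alpha$ [23]. These results require at least finite variance. The closest is that of Huo, Zhang, Chen and Xie [12], who prove uniqueness and a bias expansion for projected recursions with uniformly ergodic noise and uniformly bounded derivatives. The derivative of an ETD update is proportional to the trace, and is unbounded. Exit times under heavy-tailed noise are understood when the noise terms are independent [13, 19]. Large traces, however, arrive in bursts, within which the updates and projections interact.

Informally, our results are the following.

1. For small $\alpha$, the algorithm and its two clipped variants are uniquely ergodic without perturbation (Theorem 3.1).
2. The invariant measure is the point mass at $\theta^*$ plus a correction of order $\alpha^{\kappa-1}$, whose coefficient we identify (Theorem 3.2). For $\kappa<2$ this gives the bias of the averaged iterates (Cor. 3.1, Prop. 3.1).
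3. The iterates spend a fraction of order $\alpha^{\kappa-1}$ of their time away from $\theta^*$. They stay near $\theta^*$ for stretches of order $\alpha^{-\kappa}$ steps (Theorem 3.3).
4. For $\kappa<2$, clipping improves the mean squared error from order $\alpha^{\kappa-1}$ to $O(\alpha^{2-2/\kappa})$ (Theorem 3.4).

Fractional orders occur in simple problems. With two actions, uniform behavior, a deterministic target policy and discount factor $0.9$, one has $\kappa-1\approx0.18$. Halving a bias of this order requires a stepsize about 48 times smaller.

Several of our tools are standard. Stationary solutions are constructed by backward iteration [5]. The trace tails come from the renewal method for stochastic recurrence equations [14, 8, 7]. We compare the algorithm with its mean ODE through a Poisson equation, as in [1], and condition on an earlier iterate, as in [17]. Our description of bursts follows the ideas of the tail process [2] and the cluster index [16]. There are two main new steps. One is a contraction estimate that tolerates projections and needs only a first moment. The other reduces the stationary error to the nonlinear effect of a single burst started at $\theta^*$.

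Section 2 sets up the problem. Section 3 states the results, Section 4 proves them, and Section 5 discusses what remains open. The properties of the traces that we use are proved in Appendix A.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $N_\delta$ for the closed ball of radius $\delta$ around $\theta^*$. The relation $a\lesssim b$ means that $a$ is at most a constant times $b$, and $a\asymp b$ means $a\lesssim b\lesssim a$. The constants may depend on the problem, on fixed exponents and on a given test function. They never depend on the stepsize, the clipping level or time indices, and subscripts show other dependencies. The letter $q$ denotes a constant in $(0,1)$ that may change from line to line.

### 2.1 Off-policy Data and the ETD($\lambda$) Algorithm

The state and action sets $\mathcal S,\mathcal A$ are finite. Action $a$ at state $s$ leads to $s'$ with probability $p(s'\mid s,a)$. It yields a reward with finite variance, whose law depends on $(s,a,s')$. The data $(S_t,A_t,R_t)$ are generated by a behavior policy $\pi^o$, and the target policy is $\pi$.

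We are given discount and bootstrapping functions $\gamma,\lambda:\mathcal S\to[0,1]$, an interest function $i:\mathcal S\to[0,\infty)$, and features $\phi:\mathcal S\to\mathbb R^n$. Put $\rho(s,a)=\pi(a\mid s)/\pi^o(a\mid s)$, and abbreviate $\rho_t=\rho(S_t,A_t)$, $\gamma_t=\gamma(S_t)$, $\lambda_t=\lambda(S_t)$. The traces and the increment of ETD($\lambda$) are

$$
\begin{aligned}
F_t&=\gamma_t\rho_{t-1}F_{t-1}+i(S_t),\\
e_t&=\lambda_t\gamma_t\rho_{t-1}e_{t-1}+\big(\lambda_t i(S_t)+(1-\lambda_t)F_t\big)\phi(S_t),\\
Y_t(\theta)&=\rho_te_t\big(R_t+\gamma_{t+1}\phi(S_{t+1})^\top\theta-\phi(S_t)^\top\theta\big)=:C_t\theta+b_t.
\end{aligned}\tag{2.1}
$$

**Assumption 2.1 (the two policies).** The matrix $I-P_\pi\Gamma$ is invertible, where $P_\pi$ is the target transition matrix and $\Gamma=\mathrm{diag}(\gamma)$. The behavior chain is irreducible, and $\pi^o(a\mid s)>0$ whenever $\pi(a\mid s)>0$.

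Extend the data to a stationary ergodic process indexed by $\mathbb Z$, and let $\mathcal F_t=\sigma(S_j,A_{j-1},R_{j-1}:j\le t)$. Let $W_t=(F_t,e_t)$. Define the gains $G_{j,t}$ and the linear maps $T(s)$, $T_{j,t}$ by

$$G_{j,t}=\prod_{l=j+1}^t\rho_{l-1}\gamma_l,\qquad T(s)(F,e)=\big(F,\ \lambda(s)e+(1-\lambda(s))F\phi(s)\big),$$

and $T_{j,t}=G_{j,t}\,T(S_t)\cdots T(S_{j+1})$. Then (2.1) gives

$$W_t=T_{j,t}W_j+\sum_{l=j+1}^t i(S_l)\,T_{l,t}\big(1,\phi(S_l)\big).\tag{2.2}$$

Let $\bar\phi=\max_s|\phi(s)|$. In the norm $\|(F,e)\|=\max\{|F|,|e|/\bar\phi\}$ we have $\|T_{j,t}\|\le G_{j,t}$. Also $\mathbb E G_{0,t}\lesssim q^t$, because $P_\pi\Gamma$ has spectral radius below one.

Extending the sum in (2.2) to $l=-\infty$ therefore defines integrable stationary traces. They lie in the cone $\mathcal K=\{(F,e):|e|\le\bar\phi F\}$. Unless we say otherwise, $W_t$ denotes these traces. The mean increment is $\bar h(\theta)=\mathbb EY_0(\theta)=C\theta+b$.

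### 2.2 Constrained ETD($\lambda$) and Its Variants

Let $B$ be the closed ball of radius $r_B$ at the origin, and let $\Pi_B$ be the projection onto it.

**Assumption 2.2 (features and constraint).** For some $c>0$ we have $x^\top Cx\le-c|x|^2$ for all $x$, and $r_B>|b|/c$.

Assumptions 2.1–2.2 are the conditions of [21]. The matrix $C$ is negative definite whenever the features of the states with positive interest span $\mathbb R^n$ [20, Prop. C.2]. The solution $\theta^*=-C^{-1}b$ satisfies $|\theta^*|\le|b|/c<r_B$.

The algorithms of [21] have the form

$$\theta_{t+1}=\Pi_B\big(\theta_t+\alpha H_t(\theta_t)\big).\tag{2.3}$$

The *basic algorithm* uses $H_t=Y_t$. The *first variant* replaces $e_t$ by $\psi_K(e_t)$ in $Y_t$, and the *second variant* uses $H_t=\psi_K\circ Y_t$. Here $\psi_K(x)=x$ when $\|x\|_\infty\le K$. We require $\psi_K$ to be $\bar\psi$-Lipschitz and bounded by $\bar\psi K$, with $\bar\psi$ independent of $K$. Both examples in [21], rescaling and componentwise clipping, qualify.

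Put $L_t=\bar L(1+F_t)(1+|R_t|)$. We take $\bar L$ so large that $F_t,|e_t|\le L_t$, and that $Y_t$ and $H_t$ are $L_t$-Lipschitz and bounded by $L_t$ on $B$.

### 2.3 The Tail Index and the Burst Process

For $p>0$ define the nonnegative matrix

$$Q_p(s,s')=\sum_a\pi^o(a\mid s)\,p(s'\mid s,a)\,\big(\rho(s,a)\gamma(s')\big)^p.$$

The *tail index* $\kappa$ is the supremum of the $p$ for which $Q_p$ has spectral radius below one. Since $Q_1=P_\pi\Gamma$, continuity gives $\kappa>1$. If $\kappa<\infty$, then $Q_\kappa$ has spectral radius one.

**Assumption 2.3 (heavy-tailed traces).**

1. The behavior chain is aperiodic, $\kappa<\infty$, and the rewards have finite $\kappa$-th moments.
2. Exactly one communicating class $\mathcal C$ of $Q_\kappa$ has spectral radius one.
3. The class $\mathcal C$ contains a state with positive interest, and a state $s^*$ with $\lambda(s^*)<1$ and $\phi(s^*)\ne0$.

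The moment condition is automatic for $\kappa\le2$. Part 2 holds, for example, if $P_\pi\Gamma$ is irreducible.

Consider the closed paths in $\mathcal C$ that have positive probability and positive gain. The problem is *lattice* if the logarithms of their gains all lie in $\Delta\mathbb Z$ for some $\Delta>0$, and we then take $\Delta$ maximal. A sequence $\alpha\to0$ is *regular* if the problem is nonlattice, or if $\log\alpha$ converges modulo $\Delta$. Every sequence has a regular subsequence.

By Lemma A.2, along a regular sequence,

$$\alpha^{-\kappa}\,\mathbf P\big((S_0,\alpha W_0)\in\cdot\,\big)\to\nu\quad\text{vaguely on }\mathcal S\times(\mathcal K\setminus\{0\}).\tag{2.4}$$

The measure $\nu$ is independent of the sequence in the nonlattice case. In the lattice case it depends only on the limit of $\log\alpha$ modulo $\Delta$.

The *burst process* is the basic algorithm with stepsize one and no new interest, started at $\theta^*$. Precisely, $(S_0,W_0)$ is distributed according to $\nu$, the data evolve under $\pi^o$, and

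$$W_j=T_{0,j}W_0,\qquad\Theta_0=\theta^*,\qquad\Theta_{j+1}=\Pi_B\big(\Theta_j+Y_j(\Theta_j)\big).$$

We write $\mathbb E_\nu$ for integration with respect to its $\sigma$-finite law.

## 3 Fixed-stepsize Results for Constrained ETD($\lambda$)

### 3.1 Main Results

**Theorem 3.1 (unique ergodicity without perturbation).** *Under Assumptions 2.1–2.2 there are $\alpha_0>0$ and $K_0\ge1$ such that the following hold for $\alpha\le\alpha_0$, for the basic algorithm and for both variants with $K\ge K_0$.*

1. *The recursion (2.3) has a stationary solution $(\theta_t)_{t\in\mathbb Z}$ adapted to $(\mathcal F_t)$. If $\theta_t'$ is computed from the same data with any initial traces and any $\theta_0'\in B$, then almost surely*
$$\limsup_{t\to\infty}t^{-1}\log|\theta_t'-\theta_t|\le-c\alpha/2.$$
2. *The chain $(S_t,W_t,\theta_t)$ has a unique invariant probability measure. From every initial condition, its occupation measures converge weakly to that measure almost surely. The same holds for the chain formed by any fixed number of consecutive states.*

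Thus, for small $\alpha$, the pathwise conclusions of [21, Theorems 3.7–3.8] hold with no added noise. Let $\mu_\alpha$ be the stationary law of $\theta_0$. From every initial condition, the averaged iterates converge almost surely to

$$\bar\theta_\alpha=\int\theta\,d\mu_\alpha.$$

**Remark 3.1 (on the stepsize restriction).** Some restriction is necessary. Take one state, one action, zero rewards, $\phi=i=1$ and $\lambda=0$. The stationary recursion is $\theta\mapsto\Pi_B((1-\alpha)\theta)$. For $\alpha\ge2$, both the point mass at $0$ and the uniform law on $\{\pm r_B\}$ are invariant.

We now turn to the main theorem. For $f\in C^2(\mathbb R^n)$, let

$$u_f(\theta)=\int_0^\infty\Big[f\big(\theta^*+e^{\tau C}(\theta-\theta^*)\big)-f(\theta^*)\Big]d\tau.$$

This is the excess of $f$ accumulated while the mean ODE carries $\theta$ back to $\theta^*$.

**Theorem 3.2 (expansion of the invariant measure).** *Consider the basic algorithm under Assumptions 2.1–2.3. Let $f\in C^2(\mathbb R^n)$, and suppose that $\kappa<2$ or that $f$ vanishes near $\theta^*$. Along every regular sequence $\alpha\to0$,*

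$$\int f\,d\mu_\alpha=f(\theta^*)+\alpha^{\kappa-1}\mathcal J(f)+o(\alpha^{\kappa-1}),$$

*where the following limit exists and is finite:*

$$\mathcal J(f)=\lim_{J\to\infty}\mathbb E_\nu\Big[u_f(\Theta_{J+1})-u_f(\Theta_J)-\nabla u_f(\theta^*)^\top Y_J(\theta^*)\Big].$$

The formula has a simple reading. Bursts in which the traces reach size $1/\alpha$ occur at a rate of order $\alpha^\kappa$. Each moves the iterate by an amount of order one, and the return takes order $1/\alpha$ steps. The linear part of the move is subtracted because it is already counted in $\bar h$.

For every finite $\kappa$, the theorem shows that $\alpha^{1-\kappa}\mu_\alpha$ converges vaguely on $B\setminus\{\theta^*\}$. This gives the large deviations together with their prefactor. For $\kappa<2$ we may take $f(\theta)=\theta$, for which $u_f(\theta)=-C^{-1}(\theta-\theta^*)$.

**Corollary 3.1 (fractional bias and extrapolation).** *In the setting of Theorem 3.2, let $\kappa<2$. Along every regular sequence,*

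$$\bar\theta_\alpha=\theta^*-\alpha^{\kappa-1}C^{-1}v+o(\alpha^{\kappa-1}),\qquad v=\lim_{J\to\infty}\mathbb E_\nu\big[\Theta_{J+1}-\Theta_J-Y_J(\theta^*)\big].$$

*Let $a>1$, with $\log a\in\Delta\mathbb Z$ in the lattice case. Then, as $\alpha\to0$,*

$$\frac{a^{\kappa-1}\bar\theta_\alpha-\bar\theta_{a\alpha}}{a^{\kappa-1}-1}=\theta^*+o(\alpha^{\kappa-1}).$$

The second statement follows from the first by passing to regular subsequences, since $\alpha$ and $a\alpha$ produce the same $\nu$. By contrast, the usual Richardson–Romberg combination $(a\bar\theta_\alpha-\bar\theta_{a\alpha})/(a-1)$ retains a bias of order $\alpha^{\kappa-1}$ whenever $v\ne0$.

As an example, let $\gamma$ be constant, $\pi^o$ uniform and $\pi$ deterministic, with $|\mathcal A|\gamma^2>1$. Suppose the target chain has a single recurrent class, which is aperiodic. Then $Q_p=|\mathcal A|^{p-1}\gamma^pP_\pi$, so

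$$\kappa=\frac{\log|\mathcal A|}{\log(|\mathcal A|\gamma)}<2,\qquad\Delta=\log(|\mathcal A|\gamma).$$

With $a=|\mathcal A|\gamma$, the extrapolated estimate is $(\bar\theta_\alpha-\gamma\bar\theta_{a\alpha})/(1-\gamma)$. Its weights do not involve the transition probabilities.

### 3.2 Sharpness and Multiple Consecutive Iterates

The vector $v$ can vanish, for instance by symmetry. The next result shows that the fractional order is nevertheless attained with any transition structure and features allowed by our assumptions.

**Proposition 3.1 (the bias has exact order $\alpha^{\kappa-1}$).** *Suppose Assumptions 2.1–2.3 hold, $\kappa<2$ and $\theta^*\ne0$. Add $\sigma\zeta_t$ to each reward, where the $\zeta_t$ are independent uniform signs. This changes neither $\theta^*$ nor $\kappa$. For every sufficiently large $\sigma$, the basic algorithm satisfies $|\bar\theta_\alpha-\theta^*|\asymp\alpha^{\kappa-1}$ as $\alpha\to0$.*

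Lower bounds on deviations require some randomness at $\theta^*$. For $w\in\mathcal K$, let $V(w)=\sum_{j\ge0}Y_j(\theta^*)$, computed with the traces $T_{0,j}w$. This series converges in mean and is linear in $w$.

**Assumption 3.1 (nondegeneracy).** For every $s\in\mathcal C$ and every $w=(F,e)\in\mathcal K$ with $e\ne0$, the variable $V(w)$ is not almost surely constant given $S_0=s$.

This holds if each state of $\mathcal C$ has a target transition with a random reward. It also holds if $\phi^\top\theta^*$ is the true value function and, from each state of $\mathcal C$, the TD error under $\pi$ is not almost surely zero. In that case $V(w)$ is a martingale sum with a nonzero first term.

For the stationary iterates, let

$$p_\alpha(\ell,\delta)=\mathbf P(\theta_t\notin N_\delta\text{ for some }0\le t\le\ell).$$

**Theorem 3.3 (deviations of trajectory segments).** *Consider the basic algorithm under Assumptions 2.1–2.3. For every $\delta>0$, all small $\alpha$ and all $\ell\ge0$,*

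$$p_\alpha(\ell,\delta)\lesssim_\delta\alpha^{\kappa-1}+\ell\alpha^\kappa.$$

*If Assumption 3.1 also holds, then for every sufficiently small $\delta$,*

$$p_\alpha(\ell,\delta)\asymp_\delta\min\{1,\ \alpha^{\kappa-1}+\ell\alpha^\kappa\},\qquad1-p_\alpha(\ell,\delta)\lesssim\frac1{1+\ell\alpha^\kappa}.$$

Yu proved that segments of $T_\alpha/\alpha$ steps stay near $\theta^*$ with probability tending to one, for some unspecified $T_\alpha\to\infty$ [21, Theorem 3.2]. Under the conditions above, in the stationary regime, this happens if and only if $T_\alpha=o(\alpha^{1-\kappa})$.

### 3.3 The Two Clipped Variants

For $\kappa<2$ and under Assumption 3.1, Theorems 3.2 and 3.3 show that the basic algorithm has

$$\int|\theta-\theta^*|^2d\mu_\alpha\asymp\alpha^{\kappa-1}.\tag{3.1}$$

**Theorem 3.4 (mean squared error with clipping).** *Let Assumptions 2.1–2.3 hold with $\kappa<2$. For either variant, all small $\alpha$ and all $K\ge K_0$,*

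$$\int|\theta-\theta^*|^2d\mu_\alpha\lesssim K^{2-2\kappa}+\alpha K^{2-\kappa}+\alpha\log^2\alpha.$$

*In particular, $K=\alpha^{-1/\kappa}$ gives $O(\alpha^{2-2/\kappa})$.*

This tradeoff is familiar from clipping under heavy-tailed rewards [3]. Together with the lower bound in (3.1), it shows that the variants beat the basic algorithm by a factor of order at least $\alpha^{-(\kappa-1)(2-\kappa)/\kappa}$. This gives a quantitative explanation for the robustness reported in [21].

## 4 Proofs for Section 3

### 4.1 Proof of Theorem 3.1

The matrices $C_t$ are negative definite only on average. Projections can rotate the difference of two trajectories in a way that is correlated with $C_t$, which could defeat the averaging. The next lemma shows that the loss of length caused by a projection pays for this rotation, up to a second-order term.

Let $\Psi_{j,t}:B\to B$ be the random map taking $\theta_j$ to $\theta_t$ under (2.3). For $K\ge K_0$, the map $H_t-Y_t$ vanishes on $B$ when $L_t\le K_0$. Its Lipschitz constant on $B$ is therefore at most $L_t'=2L_t\mathbb 1(L_t>K_0)$.

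**Lemma 4.1.** *For $k\ge1$ put $\Sigma=\sum_{t=0}^{k-1}L_t$ and*

$$U=\min\Big\{\Sigma,\ \max_{|d|=1}d^\top\Big(\sum_{t=0}^{k-1}C_t\Big)d+9\sum_{t=0}^{k-1}L_t'+25k\alpha\Sigma^2\Big\}.$$

*Then $\log\mathrm{Lip}(\Psi_{0,k})\le\alpha U$ and $|U|\le\Sigma$.*

*Proof.* Step $t$ is $(1+\alpha L_t)$-Lipschitz, so $\log\mathrm{Lip}(\Psi_{0,k})\le\alpha\Sigma$. The maximum over $d$ is at least $-\Sigma$. Hence $|U|\le\Sigma$, and $U=\Sigma$ if $\alpha\Sigma>1$.

Suppose $\alpha\Sigma\le1$. Let $d_t$ be the difference of two trajectories, scaled so that $|d_0|=1$. Then $|d_t|\le3$. Let $d_t'$ be the scaled difference after the increment at step $t$ and before its projection, and put $z_t=d_t'-d_{t+1}$. A projection onto a convex set is firmly nonexpansive, so

$$|d_{t+1}|^2+|z_t|^2\le|d_t'|^2\le|d_t|^2+2\alpha d_t^\top C_td_t+18\alpha L_t'+9\alpha^2L_t^2.$$

With $Z=\sum_{t<k}|z_t|$ we have $|d_t-d_0|\le3\alpha\Sigma+Z$. Consequently,

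$$|d_t^\top C_td_t-d_0^\top C_td_0|\le4L_t(3\alpha\Sigma+Z).$$

Summing over $t$ and using $\sum_t|z_t|^2\ge Z^2/k$ gives

$$|d_k|^2\le1+2\alpha d_0^\top\Big(\sum_tC_t\Big)d_0+18\alpha\sum_tL_t'+33\alpha^2\Sigma^2+8\alpha\Sigma Z-Z^2/k.$$

The last two terms total at most $16k\alpha^2\Sigma^2$. The lemma follows from $33+16k\le50k$ and $2\log|d_k|\le|d_k|^2-1$. ∎

Choose $K_0$ so that $9\mathbb EL_0'\le c/8$. By the mean ergodic theorem, we can choose $k$ so that $\mathbb E\|\sum_{t<k}(C_t-C)\|\le ck/8$ in operator norm. Dominated convergence then gives $\alpha_0$ with $\mathbb EU\le-ck/2$ for all $\alpha\le\alpha_0$.

Let $U_j,\Sigma_j$ be the time shifts of $U,\Sigma$. Cut $[j,t)$ into blocks of length $k$ and two shorter end pieces, and average over the $k$ possible offsets. This yields

$$\log\mathrm{Lip}(\Psi_{j,t})\le\frac\alpha k\sum_{l=j}^{t-k}U_l+\alpha(\Sigma_j+\Sigma_{t-k}).$$

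By Birkhoff's theorem, almost surely as $\ell\to\infty$,

$$\log\mathrm{Lip}(\Psi_{j,t})\le-\tfrac12c\alpha(t-j)+o(\ell)\quad\text{uniformly for }-\ell\le j\le t\le\ell.\tag{4.1}$$

The nested compact sets $\Psi_{-\ell,0}(B)$ therefore shrink to a point $\theta_0$. Its time shifts form an adapted stationary solution.

Now start at time $0$ from $(W_0',\theta_0')$. By (2.2), $\|W_j'-W_j\|\le G_{0,j}\|W_0'-W_0\|$. The two update maps at step $j$ thus differ on $B$ by at most $\epsilon_j\lesssim G_{0,j}(1+|R_j|)\|W_0'-W_0\|$. Since $\mathbb E[G_{0,j}(1+|R_j|)]\lesssim q^j$, almost surely $\epsilon_j=O(q_1^j)$ for a fixed $q_1\in(q,1)$. Decrease $\alpha_0$ so that $e^{-c\alpha_0/2}\ge q_1$. Telescoping gives

$$|\theta_t'-\theta_t|\le2r_B\,\mathrm{Lip}(\Psi_{0,t})+\sum_{j=0}^{t-1}\epsilon_j\,\mathrm{Lip}(\Psi_{j+1,t}),$$

and (4.1) proves part 1.

These statements remain true given $S_0=s$, an event of positive probability. Apply Birkhoff's theorem to the stationary solution and to a countable convergence-determining family of bounded Lipschitz functions of consecutive states. Since $(W_t',\theta_t')-(W_t,\theta_t)\to0$, the occupation measures converge from every initial condition. Integrating this convergence against any invariant measure shows that it equals the stationary law. ∎

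### 4.2 Basic Estimates

From now on Assumptions 2.1–2.3 hold, the iterates are stationary, and $\alpha$ is small. Except in the proof of Theorem 3.4, we consider the basic algorithm. Let $m$ be an integer with $m\sim\log^2\alpha$, so that $q^m$ is smaller than every power of $\alpha$. Put

$$x=\theta_{-m},\qquad\Lambda_J=\sum_{k=J}^mL_{-k},\qquad\Lambda=\Lambda_0,\qquad\omega(\delta)=\mathbf P(\theta_0\notin N_\delta).$$

Fix $u\in C^2(\mathbb R^n)$. For $0\le j\le m$ and $y\in B$, run the algorithm from $y_{-j}=y$ and define

$$D(j,y)=u(y_1)-u(y_0)-\alpha\nabla u(y)^\top Y_0(y).$$

Stationarity gives $\mathbb E[u(\theta_1)-u(\theta_0)]=0$. The variable $x$ is $\mathcal F_{-m}$-measurable and has law $\mu_\alpha$. Lemma A.1(2) therefore gives

$$-\alpha\int\nabla u^\top\bar h\,d\mu_\alpha=\mathbb ED(m,x)+O(\alpha q^m).\tag{4.2}$$

We always have $|D(j,y)|\lesssim\alpha L_0$. The points $y_0$ and $z=y_0+\alpha Y_0(y_0)$ lie within $\alpha\Lambda$ of $y$. If $\alpha\Lambda\le1$, Taylor's formula shows that the expression defining $D$, with $z$ in place of $y_1$, is $O(\alpha L_0\cdot\alpha\Lambda)$. Moreover, $y_1=z$ if $\alpha\Lambda\le\eta$ and $|y|\le r_B-\eta$. Hence, for $0<\eta\le1$,

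$$|D(j,y)|\lesssim\alpha L_0\Big(\eta^{-1}(1\wedge\alpha\Lambda)+\mathbb 1(|y|>r_B-\eta)\Big),\tag{4.3}$$

$$D(j,y)\lesssim\alpha L_0(1\wedge\alpha\Lambda)\qquad\text{if }u\circ\Pi_B\le u.\tag{4.4}$$

**Lemma 4.2.**

1. *If $0<p<\kappa$, $1\le r\le\kappa$ and $p+r>\kappa$, then as $\alpha\to0$,*
$$\mathbb E\big[(\alpha L_0)^p(1\wedge\alpha\Lambda_J)^r\big]\lesssim(q^J+o(1))\alpha^\kappa.$$
2. *For $\epsilon>0$ and $k\ge0$, we have $\mathbf P(\alpha L_0\ge\epsilon,\ \alpha L_k\ge\epsilon)\lesssim_\epsilon(\alpha+q^k)\alpha^\kappa$. Hence, among $\ell\le1/\alpha$ consecutive times, the number with $\alpha L_t\ge\epsilon$ has second moment $O_\epsilon(\ell\alpha^\kappa)$.*
3. *If $1<p<\min\{2,\kappa\}$ and $\delta>0$, then*
$$\mathbb E\big[\alpha L_0(1\wedge\alpha\Lambda);\ x\notin N_\delta\big]\lesssim_\delta(\alpha m)^p\,\omega(\delta/2)+o(\alpha^\kappa).$$

*Proof.* Since $F_{1-k}\lesssim1+F_{-k}$, Lemma A.1(1) gives

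$$\mathbb E[L_0^p\mid\mathcal F_{1-k}]\lesssim1+q^kF_{-k}^p\le1+q^kL_{-k}^p\qquad(k\ge1).\tag{4.5}$$

For part 1, the tail bound $\mathbf P(L_0>y)\lesssim y^{-\kappa}$ of Lemma A.2 implies $\mathbb E[(\alpha L_0)^p(1\wedge\alpha L_0)^r]\lesssim\alpha^\kappa$. Pick $r'\in(\kappa-p,r)$, so that $\mathbb E(1\wedge\alpha L_0)^r\lesssim\alpha^{r'}$. With (4.5) we obtain, for all $k\ge0$,

$$\mathbb E\big[(\alpha L_0)^p(1\wedge\alpha L_{-k})^r\big]\lesssim\alpha^{p+r'}+q^k\alpha^\kappa.$$

Apply Minkowski's inequality under the measure $(\alpha L_0)^pd\mathbf P$ to $1\wedge\alpha\Lambda_J\le\sum_{k=J}^m(1\wedge\alpha L_{-k})$. The resulting bound is of order $m^r\alpha^{p+r'}+q^J\alpha^\kappa$, as required.

For part 2, the case $k=0$ is the tail bound. For $k\ge1$, Markov's inequality and (4.5) bound the probability by a multiple of $\mathbb E[\alpha(1+q^kL_0);\ \alpha L_0\ge\epsilon]$. The tail bound finishes the estimate.

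For part 3, the event $x\notin N_\delta$ implies one of

$$E_1=\{\theta_{-2m}\notin N_{\delta/2}\}\in\mathcal F_{-2m},\qquad E_2=\Big\{\alpha\sum_{k=m+1}^{2m}L_{-k}>\delta/2\Big\}\in\mathcal F_{-m}.$$

On $E_1$ we use $\alpha L_0(1\wedge\alpha\Lambda)\le(\alpha\Lambda)^p$ and $\mathbb E[\Lambda^p\mid\mathcal F_{-2m}]\lesssim m^p(1+q^mF_{-2m}^p)$. For $E_2$, a union bound gives $\mathbf P(E_2)\lesssim_\delta m^{1+\kappa}\alpha^\kappa$. Thus $\mathbb E[\alpha L_0;E_2]\lesssim\alpha\mathbf P(E_2)+q^m=o(\alpha^\kappa)$. ∎

### 4.3 Proof of Theorem 3.2

We first bound the stationary mass away from $\theta^*$ and near the boundary of $B$. We then replace $D(m,x)$ by $D(J,\theta^*)$ with $J$ fixed. Finally we pass to the burst process.

**Lemma 4.3.** *For each $\delta>0$ we have $\omega(\delta)\lesssim_\delta\alpha^{\kappa-1}$, and consequently*

$$\mathbb E\big[\alpha L_0(1\wedge\alpha\Lambda);\ x\notin N_\delta\big]=o(\alpha^\kappa).\tag{4.6}$$

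*For all small $\eta>0$, with a constant independent of $\eta$,*

$$\limsup_{\alpha\to0}\ \alpha^{1-\kappa}\,\mathbf P(|\theta_0|>r_B-\eta)\lesssim\sqrt\eta.\tag{4.7}$$

*Proof.* Take $u(\theta)=(|\theta-\theta^*|^2-\delta^2/4)_+^3$. Then $u\circ\Pi_B\le u$. The function $-\nabla u^\top\bar h$ is nonnegative, and is bounded away from zero outside $N_\delta$. Also $D(m,x)=0$ when $x\in N_{\delta/4}$ and $\alpha\Lambda\le\delta/4$. Use (4.2), (4.4), Lemma 4.2(1) with exponents $1$ and $\kappa$, and Lemma 4.2(3). They give

$$\omega(\delta)\lesssim_\delta\alpha^{\kappa-1}+\alpha^{p-1}m^p\,\omega(\delta/8).$$

Since $p>1$ and $\omega\le1$, a fixed number of iterations yields $\omega(\delta)\lesssim_\delta\alpha^{\kappa-1}$. Lemma 4.2(3) now gives (4.6).

For (4.7), fix $\delta_0\in(0,1)$ with $|\theta^*|+3\delta_0<r_B$, and let $2\eta<\delta_0$. Take $u(\theta)=\chi(|\theta|)$, where $\chi$ is smooth, $0\le\chi'\le1$, $\chi=0$ on $[0,r_B-2\eta]$, and $\chi'=1$ on $[r_B-\eta,\infty)$. Again $u\circ\Pi_B\le u$, and

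$$-\nabla u(\theta)^\top\bar h(\theta)\ge\chi'(|\theta|)(c|\theta|-|b|).$$

Because $cr_B>|b|$, for small $\eta$ the left side of (4.2) is at least a fixed multiple of $\alpha\mathbf P(|\theta_0|>r_B-\eta)$.

On the right side, the event $x\notin N_{\delta_0}$ contributes at most $o(\alpha^\kappa)$, by (4.4) and (4.6). If $x\in N_{\delta_0}$, then $\nabla u(x)=0$ and

$$D(m,x)\le\min\{2\eta,\alpha L_0\}\,\mathbb 1(\alpha\Lambda>\delta_0)\le\delta_0^{-\kappa}(2\eta\,\alpha L_0)^{1/2}(1\wedge\alpha\Lambda)^\kappa.$$

Lemma 4.2(1) with exponents $1/2$ and $\kappa$ proves (4.7). ∎

For the rest of this subsection, suppose that either $\kappa<2$, in which case we put $r=1$, or $u$ vanishes near $\theta^*$, in which case we put $r=\kappa$. There is $\delta_1>0$ such that

$$|D(j,y)|\lesssim\bar D:=\alpha L_0(1\wedge\alpha\Lambda)^r\qquad(y\in N_{\delta_1},\ j\le m).\tag{4.8}$$

In the first case this follows from (4.3), since $\theta^*$ is interior. In the second case, $D(j,y)=0$ unless $\alpha\Lambda>\delta_1$. By Lemma 4.2(1), $\mathbb E\bar D\lesssim\alpha^\kappa$.

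We next show that only bursts of moderate size matter. Let

$$\mathcal E_M=\{\alpha L_0\ge1/M,\ \alpha\Lambda\le M\},\qquad\text{so that}\quad\mathbf P(\mathcal E_M)\lesssim M^\kappa\alpha^\kappa.$$

Choose $\beta\in(0,1)$ with $1+\beta<\kappa<1-\beta+r$. Lemma 4.2(1) with $p=1\pm\beta$ gives

$$\mathbb E\big[\bar D;\ \alpha L_0\notin[1/M,M]\big]\lesssim M^{-\beta}\alpha^\kappa.\tag{4.9}$$

The same lemma and Markov's inequality give, for $\eta>0$,

$$\mathbf P(\alpha L_0\ge1/M,\ \alpha\Lambda_J>\eta)\lesssim_{M,\eta}(q^J+o(1))\alpha^\kappa.\tag{4.10}$$

If $\alpha\Lambda>M'\ge2$, then either $\alpha\Lambda_J>1$ or $\alpha\sum_{k<J}L_{-k}>M'/2$. The latter event has probability $O_J(M'^{-\kappa}\alpha^\kappa)$. Note also that $\bar D\le M$ when $\alpha L_0\le M$. Choosing first $M$, then $J$, then $M'$ large, we conclude that

$$\lim_{M'\to\infty}\limsup_{\alpha\to0}\ \alpha^{-\kappa}\,\mathbb E[\bar D;\ \mathcal E_{M'}^c]=0.\tag{4.11}$$

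**Lemma 4.4 (localization).** *We have $\mathbb E|D(m,x)-D(m,\theta^*)|=o(\alpha^\kappa)$, and*

$$\lim_{J\to\infty}\limsup_{\alpha\to0}\ \alpha^{-\kappa}\max_{J\le j\le m}\mathbb E|D(j,\theta^*)-D(J,\theta^*)|=0.\tag{4.12}$$

*Proof.* Let $J\le j\le m$. At time $-J$, the trajectory started from $y$ at time $-j$ is within $\alpha\Lambda_{J+1}$ of $y$. On $\mathcal E_M$, the remaining steps expand distances by at most $e^M$. Hence

$$|D(j,y)-D(J,\theta^*)|\lesssim_M|y-\theta^*|+\alpha\Lambda_{J+1}\qquad\text{on }\mathcal E_M.\tag{4.13}$$

For $y=\theta^*$, the right side is at most $\eta+M\mathbb 1(\alpha\Lambda_{J+1}>\eta)$. Use (4.10) on $\mathcal E_M$, and use (4.8) and (4.11) on its complement. Letting $\alpha\to0$, $J\to\infty$, $\eta\to0$ and $M\to\infty$, in this order, proves (4.12).

For the first assertion, let $\delta\le\delta_1$. Lemma A.1(1) gives

$$\mathbb E[\alpha L_0;\ |x|>r_B-\eta]\lesssim\alpha\mathbf P(|\theta_0|>r_B-\eta)+q^m.$$

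Combine this with (4.3), (4.6) and (4.7), and let $\eta\to0$. We obtain $\mathbb E[|D(m,x)|;\ x\notin N_\delta]=o(\alpha^\kappa)$. The same holds for $D(m,\theta^*)$, by (4.8) and (4.6).

On $\{x\in N_\delta\}\cap\mathcal E_M$, the bound (4.13) with $j=J=m$ gives a contribution $O_M(\delta\alpha^\kappa)$. On $\{x\in N_\delta\}\setminus\mathcal E_M$ we use (4.8) and (4.11). Let $\delta\to0$ and then $M\to\infty$. ∎

**Lemma 4.5 (passage to the burst process).** *For fixed $J$, along a regular sequence,*

$$\alpha^{-\kappa}\,\mathbb ED(J,\theta^*)\to a_J:=\mathbb E_\nu\big[u(\Theta_{J+1})-u(\Theta_J)-\nabla u(\theta^*)^\top Y_J(\theta^*)\big],$$

*and the integral converges absolutely.*

*Proof.* Shift time so that the trajectory starts at $0$, and let $\xi=(S_0,A_0,R_0,\ldots,S_{J+1})$. Given $S_0$, this path is independent of $W_0$. By (2.2), $\alpha W_j=T_{0,j}(\alpha W_0)+\alpha w_j(\xi)$, with $w_j(\xi)$ bounded for $j\le J$. The increments are linear in the traces. So $D(J,\theta^*)$ has the form $\mathcal D_\xi(\alpha W_0,\alpha)$, where $\mathcal D_\xi$ is continuous on $\mathcal K\times[0,1]$ and $\mathcal D_\xi(\cdot,0)$ is the integrand of $a_J$.

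Multiply by $\chi_M(\alpha L_J)$, where $\chi_M$ is continuous, takes values in $[0,1]$, equals one on $[1/M,M]$, and vanishes outside $[1/(2M),2M]$. Fix $\xi$. As a function of $\alpha W_0$, the product is supported, for small $\alpha$, in a fixed compact subset of $\mathcal K\setminus\{0\}$. It converges uniformly as $\alpha\to0$. Thus (2.4) gives convergence of its scaled integral for each $\xi$.

These scaled integrals are $O_{M,J}((1+|R_J|)^\kappa)$, by the tail bound and $L_J\lesssim_J(1+F_0)(1+|R_J|)$. Dominated convergence in $\xi$ proves the claim with the cutoff in place.

The same argument applies to $|\mathcal D_\xi|$, and the resulting limits are bounded uniformly in $M$ because $\mathbb E\bar D\lesssim\alpha^\kappa$. In the burst process the cutoff tends to one as $M\to\infty$, except where $W_J=0$, and there the integrand vanishes. Fatou's lemma gives absolute integrability. Finally, (4.9) lets us remove the cutoff. ∎

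To finish, take $u=u_f$. Since $\|e^{\tau C}\|\le e^{-c\tau}$, this function is $C^2$, and it vanishes near $\theta^*$ if $f$ does. Differentiating along the ODE gives $-\nabla u_f^\top\bar h=f-f(\theta^*)$. By (4.2) and Lemmas 4.4–4.5,

$$\lim_{J\to\infty}\limsup_{\alpha\to0}\Big|\alpha^{1-\kappa}\int\big(f-f(\theta^*)\big)d\mu_\alpha-a_J\Big|=0.$$

Hence $(a_J)$ is a Cauchy sequence, and Theorem 3.2 follows. ∎

### 4.4 Proof of Theorem 3.3

**Upper bound.** Let $\tau=\min\{t\ge0:\theta_t\notin N_\delta\}$ and $k=\lfloor\epsilon/\alpha\rfloor$. On $\{\tau\le\ell,\ \alpha F_\tau\le\epsilon\}$, Lemma A.1(1) gives $\mathbb E[\alpha\sum_{j<k}L_{\tau+j}\mid\mathcal F_\tau]\lesssim\epsilon$. For small $\epsilon=\epsilon(\delta)$, the iterates $\theta_\tau,\ldots,\theta_{\tau+k}$ then all lie outside $N_{\delta/2}$ with conditional probability at least $1/2$. Counting the time spent there gives

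$$\tfrac12(k+1)\,\mathbf P(\tau\le\ell,\ \alpha F_\tau\le\epsilon)\le(\ell+k+1)\,\omega(\delta/2).$$

A union bound gives $\mathbf P(\tau\le\ell,\ \alpha F_\tau>\epsilon)\lesssim_\delta(\ell+1)\alpha^\kappa$. Lemma 4.3 completes the upper bound.

**Lower bound for one iterate.** By Lemma A.2 there is $M$ such that

$$E(y)=\{S_0\in\mathcal C,\ |e_0|\ge y,\ F_0\le My\}$$

has probability $\gtrsim y^{-\kappa}$ for $y\ge1$. There is $\beta\in(0,1)$ such that, for all $y\ge1$ and all $\mathcal F_0$-measurable $z$,

$$\mathbf P\big(|V(W_0)-z|>\beta y\mid\mathcal F_0\big)\ge\beta\qquad\text{on }E(y).\tag{4.14}$$

Otherwise, by linearity and compactness, we could find $s\in\mathcal C$, points $w_l\to w$ in $\mathcal K\cap\{|e|\ge1,F\le M\}$, and constants $z_l$ with $V(w_l)-z_l\to0$ in probability given $S_0=s$. Then $V(w)$ would be constant, contrary to Assumption 3.1. From (2.2) we also have

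$$\mathbb E\Big[\Big|\sum_{j=0}^{t-1}Y_j(\theta^*)-V(W_0)\Big|\ \Big|\ \mathcal F_0\Big]\lesssim t+q^tF_0.\tag{4.15}$$

Take $y=\epsilon/\alpha$, $k=\lfloor\epsilon^2/\alpha\rfloor$ and $t\in[k/2,k]$, with $\epsilon<1$ fixed and $\alpha$ small. By Markov's inequality there is $c_1$, independent of $\epsilon$, such that on $E(y)$ the bounds

$$\alpha\sum_{j=0}^{k-1}L_j\le c_1\epsilon,\qquad\alpha\Big|\sum_{j=0}^{t-1}Y_j(\theta^*)-V(W_0)\Big|\le c_1\epsilon^2$$

both hold with conditional probability at least $1-\beta/2$.

Suppose they hold. If $|\theta_0-\theta^*|>(c_1+1)\epsilon$, then $|\theta_t-\theta^*|>\epsilon$. Otherwise the iterates stay within $(2c_1+1)\epsilon$ of $\theta^*$. For small $\epsilon$ no projection then occurs, and $\theta_t=\theta_0+\alpha V(W_0)+O(\epsilon^2)$.

Apply (4.14) with $z=(\theta^*-\theta_0)/\alpha$. For a sufficiently small fixed $\epsilon$ and any $\delta\le\beta\epsilon/2$, both cases give

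$$\mathbf P\big(E(y),\ \theta_t\notin N_\delta\big)\gtrsim\alpha^\kappa.$$

Let $\mathcal N$ count the $t\in[k/2,k]$ for which $E(y)$, shifted to time $-t$, occurs. Then $\mathbb E[\mathcal N;\ \theta_0\notin N_\delta]\gtrsim k\alpha^\kappa$, while $\mathbb E\mathcal N^2\lesssim k\alpha^\kappa$ by Lemma 4.2(2). The Cauchy–Schwarz inequality gives $\omega(\delta)\gtrsim k\alpha^\kappa\asymp\alpha^{\kappa-1}$.

**Lower bound for long segments.** Use (4.14) with $z=0$, and (4.15) with a large fixed $t$. For large $y$ they give $\mathbf P(|\sum_{j<t}Y_j(\theta^*)|>\beta y/2)\gtrsim y^{-\kappa}$. By stationarity and a union bound, $\mathbf P(|Y_0(\theta^*)|>y)\gtrsim y^{-\kappa}$. So, for some $M'$,

$$\mathbf P\big(\alpha|Y_0(\theta^*)|\ge2,\ \alpha L_0\le M'\big)\gtrsim\alpha^\kappa.$$

Let $g_t\in[0,1]$ be a fixed Lipschitz function of $(\alpha|Y_t(\theta^*)|,\alpha L_t)$. Choose it to equal one on the above event at time $t$, and to vanish unless $\alpha|Y_t(\theta^*)|>1$ and $\alpha L_t<2M'$.

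Suppose $g_t>0$ and $\theta_t,\theta_{t+1}\in N_\delta$, where $N_\delta$ is interior to $B$. Then step $t$ involves no projection, so $2\delta\ge1-2M'\delta$. This is impossible for small $\delta$. Thus $1-p_\alpha(\ell,\delta)\le\mathbf P(Z=0)$, where $Z=\sum_{t=0}^{\ell-1}g_t$.

We have $\mathbb EZ\gtrsim\ell\alpha^\kappa$. Bound $\mathrm{Cov}(g_0,g_j)$ by Lemma 4.2(2) for $j\le m$, and by $O(q^j)$, using Lemma A.1(2), for $j>m$. This gives $\mathrm{Var}\,Z\lesssim\ell\alpha^\kappa$. For $\ell\ge1$, the second moment inequality yields

$$\mathbf P(Z=0)\le\frac{\mathrm{Var}\,Z}{\mathrm{Var}\,Z+(\mathbb EZ)^2}\le\frac1{1+c_2\ell\alpha^\kappa}$$

for some $c_2>0$. Together with $p_\alpha(\ell,\delta)\ge\omega(\delta)$, this proves the theorem. ∎

### 4.5 Proofs of Proposition 3.1 and Theorem 3.4

*Proof of Prop. 3.1.* The upper bound follows from Cor. 3.1 by taking regular subsequences. For the lower bound, let

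$$Y_t^\epsilon=\rho_te_t\zeta_t+\epsilon Y_t,\qquad0\le\epsilon\le1.$$

Enlarge $\bar L$ so that all these maps are $L_t$-Lipschitz and bounded by $L_t$ on $B$. For $\epsilon=1/\sigma$, the algorithm for the modified problem with stepsize $\epsilon\alpha$ has increments $\alpha Y_t^\epsilon$.

Define $D^\epsilon$ using these increments and $u(\theta)=\theta^{*\top}\theta$. Applying (4.2) and Lemma 4.4 to the modified problem gives

$$-\epsilon\alpha\,\theta^{*\top}C(\bar\theta_{\epsilon\alpha}-\theta^*)=\mathbb ED^\epsilon(m,\theta^*)+o(\alpha^\kappa).$$

It suffices to show that $\limsup_{\alpha\to0}\alpha^{-\kappa}\mathbb ED^\epsilon(m,\theta^*)<0$ for small $\epsilon$.

The proofs of (4.8) and (4.12) use only that $\theta^*$ is interior and that $L_t$ bounds the increments and their Lipschitz constants. These estimates therefore hold uniformly for $\epsilon\in[0,1]$. On $\mathcal E_M$ we have $|D^\epsilon(m,\theta^*)-D^0(m,\theta^*)|\lesssim_M\epsilon$. In view of (4.11), it is enough to treat $\epsilon=0$.

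Run the recursion with increments $\alpha Y_t^0$ from $y_0^+=\theta^*$ and from $y_0^-=-\theta^*$. By the symmetry of the signs, $y_t^-$ has the law of $-y_t^+$. The increments do not depend on $\theta$, so $|y_t^+-y_t^-|$ never increases. It is at least halved whenever $\alpha\rho_t|e_t|\ge3r_B$, because $\Pi_B$ is $\frac12$-Lipschitz between points of norm at least $2r_B$.

Such a step has probability $\gtrsim\alpha^\kappa$. This follows from Lemma A.2(3), since $\rho_t\ge1$ with conditional probability bounded below. By Lemma 4.2(2) and the second moment inequality, the event $E$ that such a step occurs at some $t\in[0,m]$ has probability $\gtrsim m\alpha^\kappa$. Since $\mathbb EY_t^0=0$, stationarity gives

$$\sum_{j=0}^m\mathbb ED^0(j,\theta^*)=\tfrac12\theta^{*\top}\mathbb E[y_{m+1}^+-y_{m+1}^-]-|\theta^*|^2\le-\tfrac12|\theta^*|^2\,\mathbf P(E).$$

By (4.8) and (4.12), the left side equals $(m+1)\big(\mathbb ED^0(m,\theta^*)+o(\alpha^\kappa)\big)$. This proves the claim. ∎

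*Proof of Theorem 3.4.* The identity (4.2) holds uniformly in $K$, with $H_t$ in place of $Y_t$ and $\bar h_K=\mathbb EH_0$ in place of $\bar h$. On $B$ we have

$$|\bar h_K-\bar h|\le2\mathbb E[L_0;\ L_0>K]\lesssim K^{1-\kappa},\qquad|H_t|\lesssim L_t^K:=\min\{1+F_t,K\}(1+|R_t|).$$

Take $u(\theta)=\frac12|\theta-\theta^*|^2$. Since $u\circ\Pi_B\le u$, expanding the square gives

$$D(m,x)\lesssim\alpha L_0|\theta_0-x|+\alpha^2L_0L_0^K\lesssim\alpha^2L_0\sum_{k=0}^mL_{-k}^K.$$

The tail bound implies $\mathbb E[(1+F_0)\min\{1+F_0,K\}]\lesssim K^{2-\kappa}$. Hence $\mathbb E[L_0L_{-k}^K]\lesssim1+q^kK^{2-\kappa}$. Here we use (4.5) for $k\ge1$ and the finite reward variance for $k=0$. By (4.2) and negative definiteness,

$$c\,\mathbb E|\theta_0-\theta^*|^2\lesssim K^{1-\kappa}\,\mathbb E|\theta_0-\theta^*|+\alpha(m+K^{2-\kappa}).$$

Young's inequality completes the proof. ∎

## 5 Discussion

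### 5.1 Other Off-policy Algorithms

The proof of Theorem 3.1 uses four facts: the data are ergodic, $L_0$ is integrable, $C$ is negative definite, and the initial trace is forgotten geometrically. It therefore also covers constrained off-policy TD($\lambda$) and ETD($\lambda,\beta$) [10], with $\gamma,\beta<1$, whenever their mean matrix is negative definite. Lemma 4.1 holds for any closed convex constraint set on which $H_t-Y_t$ has the stated Lipschitz bound.

### 5.2 Open Issues

Our results concern small stepsizes. We have not estimated $\alpha_0$ or the remainder in Theorem 3.2, and when $\kappa$ is close to one the asymptotic regime may begin only at very small $\alpha$. Remark 3.1 shows that uniqueness can fail for large $\alpha$, but we do not know a useful criterion in that range.

For $\kappa\ge2$ we have determined the large deviations but not the bias. The expansion also excludes problems with several classes of critical spectral radius, and the case $\lambda\equiv1$. Finally, Theorem 3.3 gives the order of the exit time from $N_\delta$. We expect the exit time multiplied by $\alpha^\kappa$ to be asymptotically exponential along regular sequences, but we have not proved this.

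## Appendix A: Moments and Tails of the Trace Iterates

Assumptions 2.1 and 2.3 hold throughout.

**Lemma A.1 (moments and mixing).**

1. *For $0<p<\kappa$ we have $\mathbb EL_0^p<\infty$ and $\mathbb E[L_k^p\mid\mathcal F_0]\lesssim1+q^kF_0^p$ for $k\ge0$.*
2. *Let $g_k=g(W_k,S_k,A_k,R_k,S_{k+1})$. Suppose that $g$ is $(1+|R_k|)$-Lipschitz in its first argument, and is bounded by $1+|R_k|$ when that argument is zero. Then, uniformly in $g$,*
$$\big|\mathbb E[g_k\mid\mathcal F_0]-\mathbb Eg_k\big|\lesssim q^k(1+F_0).$$

*Proof.* We have $\mathbb E[G_{0,k}^p\mid\mathcal F_0]=(Q_p^k\mathbf 1)(S_0)$. By the definition of $\kappa$ and Jensen's inequality, this is $O(q^k)$ for each $p<\kappa$. Apply Minkowski's inequality to (2.2), or subadditivity of $y^p$ when $p<1$. The rewards have bounded conditional $p$-th moments, so part 1 follows.

For part 2, let $j=\lfloor k/2\rfloor$ and replace $W_k$ by $W_k-T_{j,k}W_j$. This changes the conditional expectation by $O(q^{k-j}(1+F_0))$ and the expectation by $O(q^{k-j})$. After the replacement, the conditional expectation given $\mathcal F_j$ is a uniformly bounded function of $S_j$ alone. The geometric ergodicity of the finite behavior chain finishes the proof. ∎

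**Lemma A.2 (tails).**

1. *For all $y>0$, $\mathbf P(L_0>y)\lesssim y^{-\kappa}$.*
2. *The convergence (2.4) holds along every regular sequence, with $\nu$ depending on the sequence as stated in Section 2.3.*
3. *For all $y\ge1$, $\mathbf P(S_0\in\mathcal C,\ |e_0|>y)\gtrsim y^{-\kappa}$.*

*Proof.* **Step 1: cycles.** Let $\mathbf P_*$ be the stationary law given $S_0=s^*$, and let $\tau$ be the first return time to $s^*$. Write $F_t=G_{0,t}F_0+F_t^0$, where $F_t^0=\sum_{j=1}^tG_{j,t}\,i(S_j)$.

By the Perron–Frobenius theorem and Assumption 2.3(2), setting column $s^*$ of $Q_\kappa$ to zero leaves a matrix of spectral radius below one. By continuity, the same holds for $Q_{\kappa'}$ with some $\kappa'\in(\kappa,\kappa+1)$. Since $\tau$ has a geometric tail, $\mathbb E_*[G_{j,t}^{\kappa'};\ \tau\ge t]\lesssim q^t$ for $0\le j\le t$. Therefore

$$\sum_{t\ge0}\mathbb E_*\big[(1+G_{0,t}+F_t^0)^{\kappa'};\ \tau\ge t\big]<\infty.\tag{A.1}$$

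Put $X=F_0$, $\hat G=G_{0,\tau}$ and $\hat F=F_\tau^0$. Under $\mathbf P_*$, the variable $X$ is independent of $(\hat G,\hat F)$, and $\hat GX+\hat F$ has the law of $X$. By (A.1), $\hat G$ and $\hat F$ have finite $\kappa'$-th moments. Also $\mathbf P_*(\hat F>0)>0$, because $\mathcal C$ contains a state with positive interest.

Conjugating the $\mathcal C$-block of $Q_\kappa$ by its Perron vector produces an irreducible stochastic matrix. Its return probability to $s^*$ equals $\mathbb E_*\hat G^\kappa$, so $\mathbb E_*\hat G^\kappa=1$. Moreover $\sum_k(\mathbb E_*\hat G)^k=\sum_tQ_1^t(s^*,s^*)<\infty$, so $\mathbb E_*\hat G<1$. By convexity, the probability measure

$$\vartheta(dy)=e^{\kappa y}\,\mathbf P_*(\log\hat G\in dy)$$

on $\mathbb R$ has a finite positive mean $\bar m$. It is arithmetic, with span $\Delta$, exactly in the lattice case. Indeed, any closed path in $\mathcal C$ can be spliced into one through $s^*$.

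**Step 2: the tail at $s^*$.** We use Goldie's argument [7] with Lipschitz test functions, which also covers the lattice case. Let $g$ be Lipschitz on $[0,\infty)$, zero near $0$ and constant near $\infty$. Define

$$z(y)=e^{\kappa y}\,\mathbb E_*g(e^{-y}X),\qquad d(y)=e^{\kappa y}\,\mathbb E_*\big[g(e^{-y}(\hat GX+\hat F))-g(e^{-y}\hat GX)\big].$$

Then $z=d+\vartheta*z$. For fixed $y$, $|\vartheta^{*k}*z(y)|=O((\mathbb E_*\hat G)^k)\to0$. Hence $z=\sum_{k\ge0}\vartheta^{*k}*d$.

For $a,a'\ge0$ we have $|g(a+a')-g(a)|\lesssim a'(a+a')^{\kappa'-1}$. Since $\mathbb E_*X^{\kappa'-1}<\infty$, it follows that

$$|d(y)|\lesssim\min\{e^{\kappa y},e^{-(\kappa'-\kappa)y}\}.$$

The continuous function $d$ is thus directly Riemann integrable. We apply the key renewal theorem for random walks on $\mathbb R$ with positive mean [6, Sec. XI.9]. As $y\to\infty$, it gives

$$z(y)\to\frac1{\bar m}\int d\quad\text{(nonlattice)},\qquad z(y)-\frac\Delta{\bar m}\sum_{j\in\mathbb Z}d(y+j\Delta)\to0\quad\text{(lattice)}.$$

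If $g$ is nondecreasing, then $d\ge0$. If it also increases strictly on an interval whose endpoints have a large enough ratio, the limiting constant or continuous periodic function is strictly positive. Consequently $\mathbf P_*(X>y)\asymp y^{-\kappa}$ for $y\ge1$. Also $\alpha^{-\kappa}\mathbf P_*(\alpha X\in\cdot)$ converges vaguely on $(0,\infty)$ along regular sequences, with the stated dependence on the sequence.

**Step 3: other states.** The cycle formula gives

$$\mathbb Eg(S_0,\alpha F_0)=\mathbf P(S_0=s^*)\sum_{t\ge0}\mathbb E_*\big[g\big(S_t,\alpha(G_{0,t}X+F_t^0)\big);\ \tau>t\big].$$

Given the cycle, the probability that $G_{0,t}X+F_t^0>y$ is $O((G_{0,t}+F_t^0)^\kappa y^{-\kappa})$. By (A.1), $\mathbf P(F_0>y)\lesssim y^{-\kappa}$. Part 1 follows, since $R_0$ is independent of $F_0$ given $S_0$ and has a finite $\kappa$-th moment. The same domination, with Step 2, shows that $\alpha^{-\kappa}\mathbf P((S_0,\alpha F_0)\in\cdot)$ converges vaguely.

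**Step 4: the eligibility trace.** By (2.2),

$$W_J=T_{0,J}(F_0,0)+G_{0,J}\lambda_1\cdots\lambda_J\,(0,e_0)+O_J(1).$$

Since $\lambda(s^*)<1$, the matrix $Q_\kappa\,\mathrm{diag}(\lambda^\kappa)$ has spectral radius below one. Hence $\mathbb E[(G_{0,J}\lambda_1\cdots\lambda_J)^\kappa\mid S_0]\lesssim q^J$. The middle term therefore exceeds $\epsilon/\alpha$ in norm with probability $O(\epsilon^{-\kappa}q^J\alpha^\kappa)$.

Let $g$ be Lipschitz with compact support in $\mathcal S\times(0,\infty)\times\mathbb R^n$. Both terms in the difference below vanish unless $\alpha F_J$ exceeds a positive constant depending only on $g$. Thus

$$\limsup_{\alpha\to0}\ \alpha^{-\kappa}\,\mathbb E\big|g(S_J,\alpha W_J)-g\big(S_J,\alpha T_{0,J}(F_0,0)\big)\big|\lesssim\epsilon+\epsilon^{-\kappa}q^J.$$

For fixed $J$, the scaled expectation of the second term converges by Step 3, because there are finitely many state-action paths of length $J$. By stationarity, the expectation of the first term does not depend on $J$. Letting $J\to\infty$ and then $\epsilon\to0$ proves part 2.

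For part 3, start from $s^*$ with a large follow-on trace and follow a fixed closed path of positive gain in $\mathcal C$. Step 2 gives

$$\mathbf P(S_{-1}\in\mathcal C,\ S_0=s^*,\ F_0>y)\gtrsim y^{-\kappa}.$$

On this event, (2.1) implies $(1-\lambda(s^*))|\phi(s^*)|\,y\lesssim|e_0|+|e_{-1}|$. A union bound and stationarity complete the proof. ∎
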